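# Posterior Convergence of Gaussian Process Regression at Every Speed Above the Effective Dimension, Under Possible Misspecifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process regression with random covariates, an unknown scale, and a normal or double exponential working likelihood that may be misspecified. Chatterjee and Bhattacharya (2018) assert, under smoothness and prior tail conditions, that the posterior probability of a set $A$ is $\exp\{-nJ(A)+o(n)\}$, where $J$ is the excess Kullback–Leibler (KL) divergence rate. We prove this for every Gaussian prior with continuous paths, every prior on the scale and all sets at once, assuming only that the KL rate is finite. Our main result goes below the speed $n$. Uniformly over all sets, the posterior has the same exponents as the deterministic measure proportional to $e^{-nJ}d\pi$, at every speed up to $n$ that dominates an explicit threshold. The threshold is the effective dimension of the prior plus a term for large function values, and the effective dimension cannot be replaced by anything of smaller order. As consequences we obtain the exact exponent for shrinking KL neighborhoods, a corrected rate of convergence, and exact exponents for supremum norm deviations, for which $J(A)=0$.

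**Keywords:** *Double exponential distribution; Effective dimension; Gaussian process; Kullback–Leibler divergence rate; Misspecification; Moderate deviations.*

## 1 Introduction

Gaussian processes are the standard priors of Bayesian nonparametric regression, and their asymptotic theory is well developed. Choi and Schervish (2007) proved consistency under normal and double exponential errors. Contraction rates were obtained by van der Vaart and van Zanten (2008, 2011), and lower bounds by Castillo (2008). Rosa (2025) proved integrated $L^2$ rates at low smoothness for the conjugate normal likelihood, and Shang and Cheng (2018) gave Gaussian approximations for smooth likelihoods. Under misspecification, general rate theorems are due to Kleijn and van der Vaart (2006) and, recently, Mildner (2026).

These results locate the bulk of the posterior. A finer question is how small the posterior probability of a given set is. Shalizi (2009) and Su and Mukherjee (2021) address it on the scale $e^{-cn}$ under general hypotheses. Chatterjee and Bhattacharya (2018), henceforth CB, apply Shalizi's theory to Gaussian process regression. We know of no result for this model that identifies the exponents of arbitrary sets on smaller scales.

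In this article we supply such a result and determine the scale at which it stops holding. None of Shalizi's theorems is used. This matters because Mildner (2026) reports a counterexample to Shalizi's rate theorem.

### 1.1 A briefing of the KL-rate theorem and of our extension

Let $\pi$ be the prior on $\Theta$, let $\pi_n$ be the posterior, and let $h(\theta)$ be the KL divergence rate from the truth to the model $\theta$. Put
$$h(A)=\operatorname*{ess\,inf}_{\theta\in A}h(\theta),\qquad J(\theta)=h(\theta)-h(\Theta),\qquad J(A)=h(A)-h(\Theta),$$
with essential infima taken under $\pi$. The main theorem of CB states that
$$n^{-1}\log\pi_n(A)\to-J(A)\quad\text{almost surely.}\tag{1.1}$$
It assumes continuously differentiable paths, a tail condition on the prior of the scale, errors from the working family, and a restriction tying $A$ to a sieve. Moreover, (1.1) gives no exponent for sets that change with $n$, or for sets with $J(A)=0$.

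Define the *population posterior*
$$\bar\pi_n(d\theta)\propto e^{-nJ(\theta)}\pi(d\theta).$$
This measure is deterministic. It is the localized prior of PAC-Bayesian theory (Catoni, 2007; Lever et al., 2013), where its KL distance from the posterior is used to bound generalization errors. Since $L^n(\pi)$ norms converge to the essential supremum, $n^{-1}\log\bar\pi_n(A)\to-J(A)$. Thus (1.1) says that $\pi_n$ and $\bar\pi_n$ have equal exponents at speed $n$. We prove that, for all sets simultaneously,
$$\pi_n(A)\le e^{O_P(D_n)}\,\bar\pi_n(A)^{1-\delta}+e^{-Mn},$$
and that the same holds with the two measures interchanged. Here $\delta>0$ and $M$ are arbitrary, and $D_n$ is the threshold mentioned in the abstract. For a prior of regularity $\alpha$ in $d$ variables and a truth at least as regular, $D_n$ is of order $n^{d/(2\alpha+d)}$.

The article is organized as follows. Section 2 gives the model, and Section 2.1 the assumptions. The main results are in Section 2.2. Sections 2.3 and 2.4 treat rates of convergence and sets with $J(A)=0$. Section 2.5 explains why the covariates are taken to be random, and Section 3 concludes. All proofs are in the supplement.

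## 2 The Gaussian process regression setup

The data $(x_i,y_i)$ are independent copies of $(X,Y)$, and $Q$ is the law of $X$. The working model is $y_i=\eta(x_i)+\epsilon_i$, with normal ($p=2$) or double exponential ($p=1$) errors of scale $\sigma$. With $\tau=\sigma^{-p}$ and $\theta=(\eta,\tau)$, its conditional density is
$$\phi_\theta(y|x)=c_p\,\tau^{1/p}\exp\{-\tau|y-\eta(x)|^p/p\}.$$
The rate $h(\theta)$ is the $Q$-average of the KL divergence from the true conditional law of $Y$ to $\phi_\theta$. We write $Qf=\int f\,dQ$, and similarly for other measures.

### 2.1 Assumptions and their discussions

The result at speed $n$ uses three assumptions.

- **(A1)** $\mathcal X$ is a compact metric space and is the support of $Q$.
- **(A2)** Under $\pi$, $\eta$ and $\sigma$ are independent. The law $\Pi$ of $\eta$ is a Gaussian measure on $C(\mathcal X)$, other than a point mass.
- **(A3)** $h(\Theta)<\infty$.

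By (A3), $Y$ has a conditional density $\phi_0$. The main theorem uses two more assumptions.

- **(A4)** $\sup_xE(|Y|^{2p}\mid X=x)<\infty$. If $p=1$, then also $\inf_{x,\,|y|\le T}\phi_0(y|x)>0$ for every $T$.
- **(A5)** The prior on $\sigma$ is a point mass ("$\sigma$ known"), or has a positive continuous density on $(0,\infty)$ ("$\sigma$ unknown").

Subtracting the prior mean from $Y$ and $\eta$, we take $\Pi$ to be centered. Let $H$ be its reproducing kernel Hilbert space (RKHS), and define
$$R(\eta)=p^{-1}E|Y-\eta(X)|^p,\qquad R_*=\inf_HR.$$
For sharpness and for rates we add the following.

- **(A6)** $\phi_0$ is bounded.
- **(A7)** $R(\eta_*)=R_*$ for some bounded $\eta_*$ in the $L^2(Q)$-closure of $H$.

#### 2.1.1 Discussion of the assumptions

The true errors may be skewed and heteroscedastic. Conditions (A3), (A4) and (A6) hold in the setting of CB, where a bounded measurable $\eta_0$ is observed with normal or double exponential noise. If $\Pi$ also has full support, (A7) holds with $\eta_*=\eta_0$.

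The support condition in (A1) is only a convenience in Theorems 1 and 2. Their proofs bound the densities of $\pi_n$ and $\bar\pi_n$, which depend on $\eta$ only through its restriction to the support of $Q$.

By (A3) and the entropy inequality, $E|Y|^p<\infty$, and hence $E|\log\phi_0(Y|X)|<\infty$. Therefore $h$ differs by a constant from
$$\ell(\theta)=\tau R(\eta)-p^{-1}\log\tau .$$
Since $h\ge0$ for all $\eta$ and $\tau$, we have $R_*>0$. Since $H$ is dense in the support of $\Pi$, $R_*$ is the essential infimum of $R$. Let $\tau_*$ be the known value of $\tau$, or $1/(pR_*)$ if $\sigma$ is unknown.

### 2.2 Posterior convergence under normal and double exponential errors

We begin at speed $n$, where all the side conditions of CB can be dropped.

**Theorem 1.** *Under (A1)–(A3), with probability one, $n^{-1}\log\pi_n(A)\to-J(A)$ for every Borel set $A$ with $\pi(A)>0$.*

Let $\lambda_1\ge\lambda_2\ge\dots$ be the nonzero eigenvalues of the prior covariance operator on $L^2(Q)$. The effective dimension is
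$$d_n=\sum_j\frac{n\lambda_j}{1+n\lambda_j}.$$
It satisfies $0<d_1\le d_n=o(n)$. Under $\bar\pi_n$, the conditional law of $\eta$ given $\tau$ is
$$\mu_\tau(d\eta)\propto e^{-\tau V(\eta)}\Pi(d\eta),\qquad V=n(R-R_*).$$
Fix any $B>0$ and define
$$b(g)=nQ(|g|-B)_+^p,\qquad b_n=\sup_{\tau_*/2\le\tau\le2\tau_*}\mu_\tau b,\qquad D_n=d_n+b_n .$$
The term $b_n$ measures only how far population posterior draws exceed the level $B$. Sections 2.3 and 2.4 give conditions under which $b_n=O(d_n)$.

Write $\nu_n\psi=\sum_{i\le n}\{\psi(x_i,y_i)-E\psi(X,Y)\}$ and $G(g)=\nu_n[\,|y-g(x)|^p/p\,]$. Then $d\pi_n/d\bar\pi_n\propto e^{-\tau G(\eta)}$. The key estimate controls all exponential moments of $G$.

**Proposition 1.** *Assume (A1)–(A5). Let $\tau_n\in[\tau_*/2,2\tau_*]$ be deterministic, and put $\mu=\mu_{\tau_n}$ and $\bar G=\mu G$. For every fixed $t\in\mathbb R$,*
$$L_n(t):=\log\int e^{t(G-\bar G)}d\mu=O_P(D_n).$$

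This leads to our main result.

**Theorem 2.** *Assume (A1)–(A5), and fix $\delta\in(0,1)$ and $M>0$. There are random variables $\Lambda_n=O_P(D_n)$ such that, with probability tending to one, all Borel sets $A$ satisfy*
$$\pi_n(A)\le e^{\Lambda_n}\bar\pi_n(A)^{1-\delta}+e^{-Mn},\qquad \bar\pi_n(A)\le e^{\Lambda_n}\pi_n(A)^{1-\delta}+e^{-Mn}.\tag{2.1}$$
*In particular, let $s_n/D_n\to\infty$ and $s_n=O(n)$. For any Borel sets $A_n$, which may depend on the data, and any finite $\mathcal I$,*
$$s_n^{-1}\log\bar\pi_n(A_n)\to-\mathcal I\quad\Longrightarrow\quad s_n^{-1}\log\pi_n(A_n)\to-\mathcal I,\tag{2.2}$$
*both limits being in probability.*

The implication (2.2) fails at $s_n=d_n$. This happens for every prior with $b_n=O(d_n)$, and for both likelihoods.

**Theorem 3.** *Assume (A1)–(A6), with $\sigma$ known and $b_n=O(d_n)$. There are constants $C_0,c_0>0$ and data-dependent sets $A_n$ such that*
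$$\bar\pi_n(A_n)=e^{-C_0d_n},\qquad\liminf_nP\{\pi_n(A_n)\le e^{-(C_0+c_0)d_n}\}>0 .$$

### 2.3 Rate of convergence

Let $N_\epsilon=\{\theta:J(\theta)\le\epsilon\}$ and
$$a_n=\inf_{f\in H}\{nQ(f-\eta_*)^2+\|f\|_H^2\}.$$

**Theorem 4.** *Assume (A1)–(A7) and take $B=\|\eta_*\|_\infty+1$. Then $D_n=O(d_n+a_n)$. If $\sigma$ is unknown, the following hold in probability.*

*(i) If $\epsilon_n$ is bounded and $n\epsilon_n/(d_n+a_n)\to\infty$, then $(n\epsilon_n)^{-1}\log\pi_n(N_{\epsilon_n}^c)\to-1$.*

*(ii) If $a_n=O(d_n)$ and $n\epsilon_n/d_n\to0$, then $\pi_n(N_{\epsilon_n})\to0$.*

Part (i) extends the exponent in (1.1), with its exact constant, to shrinking neighborhoods.

As an example, let $\lambda_j\asymp j^{-1-2\alpha/d}$. Suppose that the coefficients $\beta_j$ of $\eta_*$ in the $L^2(Q)$ eigenbasis satisfy $\sum j^{2\alpha/d}\beta_j^2<\infty$. Then $a_n=O(d_n)$ and $d_n\asymp n^{d/(2\alpha+d)}$. So the exact KL rate of contraction is $n^{-2\alpha/(2\alpha+d)}$, for every $\alpha>0$ and both likelihoods.

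CB assert that $\pi_n(N_{\epsilon_n})\to1$ whenever $\epsilon_n\downarrow0$ and $n\epsilon_n\to\infty$. Part (ii) shows that this is incorrect for infinite-dimensional priors: take $\eta_*\in H$ and $\epsilon_n=\sqrt{d_n}/n$.

### 2.4 Consequences for sets with zero KL rate

Let $Q$ be uniform on $(\mathbb R/2\pi\mathbb Z)^d$. Let the prior covariance be $\sum_{k\in\mathbb Z^d}\lambda_ke^{ik\cdot(x-x')}$, where $\lambda_k=\lambda_{-k}>0$ and $\lambda_k|k|^{2s}\to1$. Put $\gamma=1-d/(2s)$.

**Corollary 1.** *Assume (A1)–(A5) with $p=2$ and $s>d$. Suppose that $\eta_0(x)=E(Y|X=x)$ has absolutely summable Fourier coefficients. Then $D_n=O(d_n)$ for a suitable $B$. For every $t>0$, in probability,*
$$n^{-\gamma}\log\pi_n\{\|\eta-\eta_0\|_\infty>t\}\to-\frac{t^2\tau_*^{\gamma}}{2\int_{\mathbb R^d}(1+|z|^{2s})^{-1}dz}.$$

For these sets (1.1) gives only the limit zero. The corollary needs no Hölder regularity of $\eta_0$.

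### 2.5 Non-random covariates

CB also allow equidistributed non-random covariates, but (1.1) is false in that generality. On $[0,1]^3$, let the first $8^k$ design points form the grid $2^{-k}\{0,\dots,2^k-1\}^3$. Take normal errors, $\sigma$ known and $\eta_0=0$. Use the continuously differentiable prior
$$\eta(x)=\sum_{k\ge1}2^{-k}k^{-2}Z_k\sin(2^k\pi x^{(1)}),$$
where $x^{(1)}$ is the first coordinate and the $Z_k$ are independent standard normal.

At $n=8^k$ the likelihood does not involve $Z_k$. So $A=\{\int\eta^2\ge1\}$ has posterior probability at least $P(|Z_k|\ge\sqrt2\,2^kk^2)=e^{-o(n)}$, although $J(A)>0$.

## 3 Conclusion

With random covariates, the KL-rate identity holds for every continuous Gaussian prior. It is the coarsest case of a comparison between the posterior and the population posterior, which remains exact on the logarithmic scale down to the threshold $D_n$. Exponents of posterior probabilities can therefore be found by a deterministic calculation.

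Theorem 1 holds almost surely, whereas Theorem 2 holds in probability. We have not decided whether $b_n$ can be removed from $D_n$, and we have not treated non-Gaussian process priors.

# Supplementary Material

## S-1 Preliminaries

The constants $c,C>0$ may change from line to line. They never depend on $n$, on the truncation level $m$, or on the functions $f,g$.

Let $k_x\in H$ represent evaluation at $x$. Put $\kappa=\sup_x\|k_x\|_H$ and $K=E(k_X\otimes k_X)$, so that $\langle f,Kf\rangle=Qf^2$. Let $(e_j)$ be an orthonormal basis of $H$ with $Ke_j=\lambda_je_j$, and let $H_m$ be the span of $e_1,\dots,e_m$. Define
$$|f|_n^2=nQf^2+\|f\|_H^2,\qquad\Gamma_n=(I+nK)^{-1},\qquad v_n(x)=\langle k_x,\Gamma_nk_x\rangle .$$
Then $nQv_n=d_n$. We write $Z_j$ for independent standard normal variables, $\varepsilon_i$ for independent random signs, and $\Phi$ for the normal distribution function. We use the following published facts.

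**(F1)** (Bogachev, 1998; Ledoux and Talagrand, 1991.) The sums $W_m=\sum_{j\le m}Z_je_j$ converge in supremum norm to $W\sim\Pi$, almost surely and in all moments. Borell's inequality states that
$$\Phi^{-1}(\Pi(A+\{\|f\|_H\le r\}))\ge\Phi^{-1}(\Pi(A))+r.$$
Also $P(\|W\|_\infty>E\|W\|_\infty+u)\le e^{-u^2/(2\kappa^2)}$. Sudakov's inequality states that the logarithm of the $t$-covering number of $\{k_x\}$ in $H$ is at most $C(E\|W\|_\infty)^2/t^2$.

**(F2)** (Talagrand, 1987.) There are $t_j\in H$ with $\|t_j\|_H\le C_TE\|W\|_\infty/\sqrt{\log(j+1)}$, where $C_T$ is universal, such that every $k_x$ lies in the closed convex hull of $\{0,t_1,t_2,\dots\}$.

**(F3)** (Lieb's theorem; see Tropp, 2011.) For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Z$, $E\operatorname{tr}e^{M+Z}\le\operatorname{tr}e^{M+\log Ee^Z}$.

**(F4)** (Contraction; Meir and Zhang, 2003.) If the $\psi_i$ are $q$-Lipschitz, then for any function $\mathcal P$,
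$$E\sup_f\Big\{\sum_i\varepsilon_i\psi_i(f(x_i))-\mathcal P(f)\Big\}\le E\sup_f\Big\{q\sum_i\varepsilon_if(x_i)-\mathcal P(f)\Big\}.$$

**(F5)** (Talagrand's inequality; Bousquet, 2002.) For a separable class of functions bounded by $U$ and with variances at most $v$, the variable $S=\sup|\nu_n\psi|$ satisfies $P(S>2ES+C\sqrt{nvu}+CUu)\le e^{-u}$.

**(F6)** (Ehrhard, 1983.) If $V$ is convex and continuous, then $t\mapsto\Phi^{-1}(\Pi\{V\le t\})$ is concave.

**(F7)** Let $Z$ have density proportional to $e^{-U}$ on $\mathbb R$, with $U$ convex. Then $\operatorname{Var}U(Z)\le1$ (Fradelizi et al., 2016), and the density is at most $(\operatorname{Var}Z)^{-1/2}$ (Lovász and Vempala, 2007). If $U(z)-z^2/2$ is convex, then $\operatorname{Var}\psi(Z)\le E\psi'(Z)^2$ (Brascamp and Lieb, 1976).

**(F8)** (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017, Proposition 1.) Let $\mu\propto e^{-U}$ be a probability measure on $\mathbb R^m$, with $U$ convex and $C^1$. For every probability measure $\nu\ll\mu$, the infimum of
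$$E\{U(y)-U(x)-\langle\nabla U(x),y-x\rangle\}$$
over couplings of $x\sim\mu$ and $y\sim\nu$ is at most $\mathrm{KL}(\nu\|\mu)$.

## S-2 Three auxiliary lemmas

The first lemma is a sampling inequality of the type studied by Rudelson (1999).

**Lemma S-1.** *For every $\delta\in(0,1)$, almost surely for all large $n$, we have $|\nu_nf^2|\le\delta|f|_n^2$ for all $f\in H$.*

*Proof.* Fix $\alpha\in(0,1)$. We first show that the inequality holds for all $n$ at once, with probability at least $1-\alpha$, provided $E\|W\|_\infty\le\epsilon$ for a small enough $\epsilon=\epsilon(\delta,\alpha)$.

Take $t_j$ from (F2). For $l\ge0$ let $\mathcal V_l$ be the span of the $t_j$ with $j+1<2^{2^{l+1}}$, and put $\mathcal V_{-1}=\{0\}$. The union of these spaces is dense in $H$. Let $T$ act on $\mathcal V_l\ominus\mathcal V_{l-1}$ as multiplication by $\beta2^l$, where $\beta=(\log2)/(C_T\epsilon)^2$. If $2^{2^l}\le j+1<2^{2^{l+1}}$, then $\langle t_j,Tt_j\rangle\le\beta2^l\|t_j\|_H^2\le1$.

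Fix $l$, and let $P_l$ be the projection onto $\mathcal V_l$. By convexity, $z_i=T^{1/2}P_lk_{x_i}$ has norm at most one. Thus $Y_i=z_i\otimes z_i$ satisfies $\log Ee^{sY_i}\preceq(s+s^2)EY_1$ for $|s|\le1$. By (F3), for $s=\pm\delta$,
$$\operatorname{tr}_{\mathcal V_l}\exp\Big\{s\sum_{i\le n}(Y_i-EY_1)-s^2nEY_1-s^2T\Big\}$$
is a nonnegative supermartingale. Its initial value is at most $\sum_{j\ge0}2^{2^{j+1}}e^{-\delta^2\beta2^j}$, which is below $\alpha/2$ for small $\epsilon$.

By the maximal inequality, both supermartingales stay below one with probability at least $1-\alpha$. In that case the matrices in the exponents are negative definite. Testing them on $T^{-1/2}f$ gives $|\nu_nf^2|\le\delta|f|_n^2$ for all $n$ and all $f\in\mathcal V_l$. The events on which this last inequality holds decrease with $l$, so the claim follows by density.

For general $W$, choose $m$ and $a\in(0,1)$ such that $W'=aW_m+(W-W_m)$ has $E\|W'\|_\infty\le\epsilon$. The RKHS of $W'$ is $H$, with squared norm at most $\|f\|_H^2+Qf^2/(a^2\lambda_m)$. Apply the claim to $W'$. With probability at least $1-\alpha$ we get $|\nu_nf^2|\le2\delta|f|_n^2$ for all $n\ge1/(a^2\lambda_m)$. Both $\alpha$ and $\delta$ are arbitrary. ∎

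**Lemma S-2.** *We have $\|v_n\|_\infty\to0$, and $\sup_nnQe^{-c/v_n}<\infty$ for every $c>0$.*

*Proof.* The continuous functions $v_n=\sum e_j^2/(1+n\lambda_j)$ decrease to zero, so Dini's theorem gives the first claim.

Apply Sudakov's inequality to $W-W_m$ and a volume bound to $W_m$, and let $m$ be large. This partitions $\mathcal X$ into $N(t)$ Borel cells of diameter at most $t$ for the distance $\|k_x-k_{x'}\|_H$, with $\log N(t)=o(t^{-2})$ as $t\downarrow0$.

We have $v_n(x)^{1/2}=\sup\{f(x):|f|_n\le1\}$. For $x$ in a cell $E$, this is at most $t+(nQ(E))^{-1/2}$. Hence $nQ\{v_n>4t^2\}\le N(t)/t^2$. With $t_l=\kappa2^{-l-2}$,
$$nQe^{-c/v_n}\le\sum_{l\ge0}N(t_l)\,t_l^{-2}e^{-c/(16t_l^2)}<\infty.\qquad∎$$

Put $\Psi_n(\tau)=\log\int e^{-\tau V}d\Pi\le0$. Then $-\Psi_n'(\tau)=\mu_\tau V$ and $\Psi_n''(\tau)=\operatorname{Var}_{\mu_\tau}V$.

**Lemma S-3.** *The functions $\Psi_n$, $\Psi_n'$ and $\Psi_n''$ are $o(n)$, uniformly on compact subsets of $(0,\infty)$.*

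*Proof.* The claim for $\Psi_n$ holds because $R_*$ is the essential infimum of $R$. Convexity then gives the claim for $\Psi_n'$.

For $\Psi_n''$ we use (F6) in the manner of Paouris and Valettas (2018). Under $\Pi$, $V$ has the law of $\chi(Z_1)$, where $\chi$ is the generalized inverse of the concave function in (F6). So $\chi$ is nonnegative and convex. Under $\mu_\tau$, $V$ therefore has the law of $\chi(Z)$, where $Z$ has density proportional to $e^{-\tau\chi(z)-z^2/2}$.

By (F7), $\operatorname{Var}(\tau\chi(Z)+Z^2/2)\le1$ and $\operatorname{Var}(Z^2/2)\le EZ^2$. The density of $Z$ is at most $e^{|\Psi_n(\tau)|}$ times the normal density, so $e^{EZ^2/4}\le Ee^{Z^2/4}\le\sqrt2\,e^{|\Psi_n(\tau)|}$. Thus
$$\tau^2\Psi_n''(\tau)\le2+2EZ^2\le C(1+|\Psi_n(\tau)|).\qquad∎$$

## S-3 Proof of Theorem 1

Let $R_n$ and $\ell_n$ be the empirical versions of $R$ and $\ell$, so that $\pi_n\propto e^{-n\ell_n}\pi$. Let $\ell(A)$ be the essential infimum of $\ell$ on $A$.

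### S-3.1 A uniform law of large numbers

For $M\ge1$ let $\mathcal F_n=\{f\in H:\|f\|_H^2\le Mn,\ Q|f|^p\le M\}$. We claim that
$$\sup_{\mathcal F_n}|R_n-R|\to0\quad\text{almost surely.}\tag{S.1}$$

Let $\psi(y,u)$ be 1-Lipschitz in $u$ with $\psi(y,0)=0$, and put $S_n=n^{-1}\sup_{\mathcal F_n}|\nu_n\psi(y,f(x))|$. On $\mathcal F_n$ we have $|\langle f,e_j\rangle|=|Q(fe_j)|/\lambda_j\le\kappa M/\lambda_j$. Apply symmetrization and contraction, and split $f$ after its first $m$ coordinates. This gives
$$ES_n\le C(m)\,n^{-1/2}+4\Big(M\sum_{j>m}\lambda_j\Big)^{1/2},$$
so $ES_n\to0$. The functions in the class are bounded by $C\sqrt n$, and their variances are at most $\|f\|_\infty Q|f|\le C\sqrt n$. By (F5), $P(S_n>2ES_n+\epsilon)\le e^{-c\sqrt n}$. Hence $S_n\to0$ almost surely.

For $p=1$, take $\psi=|y-u|-|y|$ to obtain (S.1). For $p=2$, write
$$n(R_n-R)(f)=\tfrac12\nu_ny^2-\nu_n[yf]+\tfrac12\nu_nf^2.$$
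The first term is $o(n)$ by the strong law. The last is uniformly $o(n)$ by Lemma S-1. In the middle term, the part with $|y|\le T$ is handled by $\psi=yu1_{\{|y|\le T\}}/T$. By the Cauchy–Schwarz inequality and Lemma S-1, the remaining part is eventually at most $Cn(EY^21_{\{|Y|>T\}})^{1/2}+o(n)$. Letting $T\to\infty$ proves (S.1).

### S-3.2 The upper bound

The functions $\rho=(pR)^{1/p}$ and $\rho_n=(pR_n)^{1/p}$ are convex and 1-Lipschitz for the supremum norm. Fix $M$, a level $\bar\rho>\rho(0)$ and a small $\epsilon>0$. Define
$$\mathcal H_n=\{\|f\|_H^2\le4Mn\},\qquad\mathcal G_n=\mathcal H_n+\{\|w\|_\infty\le\epsilon\}.$$
By Borell's inequality, $\Pi(\mathcal G_n^c)\le e^{-Mn}$ for large $n$.

By (S.1), eventually $|\rho_n-\rho|\le\epsilon$ on $\mathcal H_n\cap\{\rho\le\bar\rho\}$. If $f\in\mathcal H_n$ has $\rho(f)>\bar\rho$, choose $s\in(0,1)$ with $\rho(sf)=\bar\rho$. Then $\rho_n(sf)\ge\bar\rho-\epsilon>\rho_n(0)$, so convexity gives $\rho_n(f)\ge\bar\rho-\epsilon$. Consequently $\rho_n\ge\min(\rho,\bar\rho)-3\epsilon$ on $\mathcal G_n$.

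Let $\delta\in(0,1/2)$. Since $R_*>0$, we can choose $\epsilon$ so that $\rho_n^p\ge(1-\delta)\min(\rho,\bar\rho)^p$, $\Pi$-almost everywhere on $\mathcal G_n$. Where $\rho\le\bar\rho$, it follows for every $\tau$ that
$$\ell_n\ge(1-2\delta)\ell+\delta(\tau R_*-2p^{-1}\log\tau)\ge(1-2\delta)\ell-C\delta,$$
with $C$ depending only on $R_*$. Where $\rho>\bar\rho$, minimizing over $\tau$ gives $\ell_n\ge\log\bar\rho$.

Off the sieve we use the standard argument of Barron et al. (1999). The integral $\int_{\eta\notin\mathcal G_n}\prod_i(\phi_\theta/\phi_0)(y_i|x_i)\,d\pi$ has expectation at most $e^{-Mn}$. By the Borel–Cantelli lemma it is eventually at most $n^2e^{-Mn}$. Apply the strong law to $\log\phi_0$. We obtain a constant $C'$, independent of $M$, such that almost surely, for all $A$,
$$\limsup_n\frac1n\log\int_Ae^{-n\ell_n}d\pi\le\max\{-(1-2\delta)\ell(A)+C\delta,\ -\log\bar\rho,\ C'-M\}.$$
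Let $M,\bar\rho\to\infty$ and $\delta\to0$ along sequences. The upper limit is then at most $-\ell(A)$.

### S-3.3 The lower bound

By Fubini's theorem, almost surely $\ell_n\to\ell$ for $\pi$-almost all $\theta$. On this event, apply Fatou's lemma on $A\cap\{\ell<\ell(A)+\epsilon\}$. It shows that the corresponding lower limit is at least $-\ell(A)$, for every $A$ with $\pi(A)>0$. Dividing the integral over $A$ by the integral over $\Theta$ proves the theorem. ∎

## S-4 Proof of Proposition 1

Write $\tau=\tau_n$, and let $\mathcal D(g,f)=R(g+f)-R(g)-R'(g)f$. The derivative exists and is continuous because $Y$ has a conditional density. Define
$$S(g)=\sup_{f\in H}\big\{t[G(g+f)-G(g)]-\tau n\mathcal D(g,f)-\tfrac12\|f\|_H^2\big\}\ge0 .$$
Let $\Omega_n$ be the event of Lemma S-1 for a small $\delta$ depending on $t$. Then $P(\Omega_n)\to1$. We shall prove that, for large $n$ and all $g\in C(\mathcal X)$,
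$$E[1_{\Omega_n}S(g)]\le C\{d_n+b(g)\}.\tag{S.2}$$

### S-4.1 Reduction to (S.2)

Let $\mu^m$ be the law of $W_m$ tilted by $e^{-\tau V}$. On $H_m$ it has the convex potential $U=\tau V+\|\cdot\|_H^2/2$. For this potential, the cost in (F8) between $g$ and $g+f$ is $\tau n\mathcal D(g,f)+\|f\|_H^2/2$.

Put $F=\min(tG,N)$, and apply (F8) to $\nu\propto e^F\mu^m$. This gives
$$\log\mu^me^F=\nu F-\mathrm{KL}(\nu\|\mu^m)\le t\,\mu^mG+\mu^mS .$$
Let $N\to\infty$, and then $m\to\infty$. By (F1), $\mu^m\psi\to\mu\psi$ for continuous $\psi$ of polynomial growth, in particular for $G$ and $b$. Fatou's lemma yields
$$0\le L_n(t)\le\liminf_m\mu^mS.$$
The measures $\mu^m$ do not depend on the data. So Fatou's lemma, Fubini's theorem and (S.2) give $E[1_{\Omega_n}L_n(t)]\le CD_n$. Markov's inequality proves the proposition.

### S-4.2 Proof of (S.2) for normal errors

Here $\mathcal D(g,f)=Qf^2/2$, so the penalty in $S$ is at least $c|f|_n^2$. Let $\tilde g$ be $g$ clipped to $[-B,B]$, and let $w=g-\tilde g$. Then $nQw^2=b(g)$, and
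$$G(g+f)-G(g)=-\nu_n[(y-\tilde g)f]+\nu_n[wf]+\tfrac12\nu_nf^2 .$$
If $|t|\delta\le c$, then on $\Omega_n$ the last term uses at most half of the penalty. The first two terms are at most $N_1|f|_n$ and $N_2|f|_n$ in absolute value, where
$$N_1^2=\sum_j\frac{(\nu_n[(y-\tilde g)e_j])^2}{1+n\lambda_j},\qquad N_2=\Big(2\sum_iw(x_i)^2\Big)^{1/2}+b(g)^{1/2}.$$
Thus $S(g)\le C(N_1^2+N_2^2)$ on $\Omega_n$. By (A4) and $Qe_j^2=\lambda_j$, we have $EN_1^2\le Cd_n$. Also $EN_2^2\le Cb(g)$. This proves (S.2).

### S-4.3 Proof of (S.2) for double exponential errors

*Step 1: curvature.* Let $\omega(u)=\min(u^2,|u|)$ and $\mathcal B=\{|g|>B+1\}$, so that $nQ(\mathcal B)\le b(g)$. The function $u\mapsto E(|Y-u|\mid X=x)$ is convex, with second derivative $2\phi_0(u|x)$. By (A4), the penalty in $S$ is at least $c\mathcal P(f)$, where
$$\mathcal P(f)=nQ[\omega(f)1_{\mathcal B^c}]+\|f\|_H^2 .$$
Hence $S(g)\le cS'$, where
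$$S'=\sup_f\{\nu_n\psi_f-\mathcal P(f)\},\qquad\psi_f=(t/c)(|y-g-f|-|y-g|).$$
The function $\psi_f$ is $q$-Lipschitz in $f(x)$, with $q=|t|/c$.

*Step 2: symmetrization.* Let $s(f)$ be the standard deviation of $\nu_n\psi_f$. Since $f^2\le(1+\|f\|_\infty)\omega(f)$ and $\|f\|_\infty\le\kappa\mathcal P(f)^{1/2}$,
$$s(f)^2\le q^2nQf^2\le C\{\mathcal P(f)+\mathcal P(f)^{3/2}+\mathcal P(f)b(g)\}.$$
Therefore $2s(f)\le\mathcal P(f)/2+C(1+b(g))$.

Use primes for an independent copy of the sample, and put
$$T=\sup_f\{(\nu_n-\nu_n')\psi_f-\mathcal P(f)/2\}\ge0 .$$
For each fixed $f$ and large $n$, Chebyshev's inequality shows that $\Omega_n'\cap\{\nu_n'\psi_f\le2s(f)\}$ has probability at least $1/2$. On this event $T\ge\nu_n\psi_f-\mathcal P(f)-C(1+b(g))$. Hence
$$S'\le2E'[1_{\Omega_n'}T]+C(1+b(g)).$$

The event $\Omega_n\cap\Omega_n'$ is contained in
$$\Omega''=\Big\{\sum_i[f(x_i)^2+f(x_i')^2]\le4|f|_n^2\ \text{ for all }f\in H\Big\}.$$
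This event is unchanged when any observation is exchanged with its copy, so we may insert random signs. Splitting the supremum between the two samples and applying (F4) gives
$$E[1_{\Omega''}T]\le\tfrac12E\Big[1_{\Omega''}\sup_f\{\langle\xi,f\rangle-\mathcal P(f)\}\Big],\qquad\xi=4q\sum_i\varepsilon_ik_{x_i}.\tag{S.3}$$

*Step 3: duality.* Put $u=\Gamma_n\xi\in H$, so that $\langle\xi,f\rangle=nQ[uf]+\langle u,f\rangle$. Split $Q[uf]$ over the sets $\mathcal B$, $\mathcal B^c\cap\{|u|\le1\}$ and $\mathcal B^c\cap\{|u|>1\}$. On the second set, $uf\le\omega(f)+u^2$. Define
$$z=nE[u(X)1_{\mathcal B}(X)k_X],\qquad\Delta=nQ[|u|1_{\{|u|>1\}}].$$
Then
$$\langle\xi,f\rangle-\mathcal P(f)\le nQu^2+(\|u\|_H+\|z\|_H+\kappa\Delta)\|f\|_H-\|f\|_H^2\le C(|u|_n^2+\|z\|_H^2+\Delta^2).\tag{S.4}$$

*Step 4: the three terms.* First,
$$E|u|_n^2=E\langle\xi,\Gamma_n\xi\rangle=16q^2d_n.$$

Now fix samples in $\Omega''$. For $w\in H$, $\langle u,w\rangle=4q\sum_i\varepsilon_i(\Gamma_nw)(x_i)$ is a Rademacher sum. Its variance is at most
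$$64q^2|\Gamma_nw|_n^2=64q^2\langle w,\Gamma_nw\rangle.\tag{S.5}$$
We have $\langle z,e_j\rangle=\langle u,w_j\rangle$ for $w_j=nE[1_{\mathcal B}(X)e_j(X)k_X]$, and
$$\langle w_j,\Gamma_nw_j\rangle=\sup_f\{2nQ[1_{\mathcal B}e_jf]-|f|_n^2\}\le nQ[1_{\mathcal B}e_j^2].$$
Summing over $j$ gives $E_\varepsilon\|z\|_H^2\le C\kappa^2nQ(\mathcal B)\le Cb(g)$.

Finally, take $w=k_x$ in (S.5). Then $u(x)$ is sub-Gaussian with variance proxy $Cv_n(x)$, so $E_\varepsilon[u(x)^21_{\{|u(x)|>1\}}]\le Ce^{-2c/v_n(x)}$. By Minkowski's inequality and Lemma S-2,
$$(E_\varepsilon\Delta^2)^{1/2}\le CnQe^{-c/v_n}\le C.$$

Insert these three bounds in (S.4) and (S.3). Since $d_n\ge d_1>0$, (S.2) follows. ∎

## S-5 Proof of Theorem 2

Suppose first that $\sigma$ is unknown. We have $\ell(\theta)\ge\tau R_*-p^{-1}\log\tau$ almost everywhere, and the right side tends to infinity as $\tau\to0$ or $\tau\to\infty$. By Theorem 1, there is an interval $I=[\tau_-,\tau_+]$, with $\tau_*$ in its interior, such that eventually both $\pi_n$ and $\bar\pi_n$ give $\{\tau\notin I\}$ mass at most $e^{-Mn}$. Let $\pi_n^I$ and $\bar\pi_n^I$ be the two measures conditioned on $\tau\in I$.

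### S-5.1 Integration over the scale

Under $\bar\pi_n^I$, the density of $\tau$ is proportional to its prior density times $e^{\Xi_n(\tau)}$, where
$$\Xi_n(\tau)=n(p^{-1}\log\tau-\tau R_*)+\Psi_n(\tau).$$
By Lemma S-3, $-Cn\le\Xi_n''\le-cn$ on $I$ for large $n$, and the maximizer $\tau_n$ of $\Xi_n$ on $I$ tends to $\tau_*$. Hence the density of $\tau$ is at most $C\sqrt n\,e^{-cns^2}$, where $s=\tau-\tau_n$.

Take $\mu$, $\bar G$ and $L_n$ as in Proposition 1, with this $\tau_n$. Then $d\pi_n^I/d\bar\pi_n^I\propto e^F$, where
$$F=-\tau(G(\eta)-\bar G)-s\bar G .$$
Let $r=1+\tau_-/(2\tau_+)$, and let $r'$ be its conjugate exponent. Then $\tau_n+rs\in[\tau_-/2,2\tau_+]$. By Taylor's formula and Lemma S-3, uniformly on $I$,
$$\log\Big\|\frac{d\mu_\tau}{d\mu}\Big\|_{L^r(\mu)}=\frac{\Psi_n(\tau_n+rs)-\Psi_n(\tau_n)}r-\{\Psi_n(\tau_n+s)-\Psi_n(\tau_n)\}=o(n)s^2 .$$

Fix $q\ge1/\delta$, and put $\Lambda'=L_n(qr'\tau_+)+L_n(-qr'\tau_+)$. The function $L_n$ is convex and nonnegative, and vanishes at zero. So Hölder's inequality gives
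$$\log\mu_\tau e^{\pm qF}\le q|s\bar G|+o(n)s^2+\Lambda'.$$
Integrating over $\tau$, we obtain
$$\Lambda:=\max_\pm\log\bar\pi_n^Ie^{\pm qF}\le C+\Lambda'+C\bar G^2/n .$$

It remains to bound $\bar G$. Let $\tilde g$ be $g$ clipped to $[-B,B]$. By (A4), $E|G(\tilde g)|\le C\sqrt n$. By the triangle and Cauchy–Schwarz inequalities, $E|G(g)-G(\tilde g)|\le C\{b(g)+\sqrt{nb(g)}\}$. Lemma S-3 shows that $\mu_\tau R$ is bounded for $\tau\in[\tau_*/2,2\tau_*]$, so $b_n=O(n)$. Therefore $E|\bar G|\le C\sqrt{n(1+b_n)}$. Together with Proposition 1, this gives $\Lambda=O_P(D_n)$.

If $\sigma$ is known, take $I=\{\tau_*\}$. The bound $\Lambda=O_P(D_n)$ is then immediate from Proposition 1.

### S-5.2 Comparison of probabilities

By Jensen's inequality, $\mathcal Z=\bar\pi_n^Ie^F$ lies in $[e^{-\Lambda/q},e^{\Lambda/q}]$. Hölder's inequality gives, for every $A$,
$$\pi_n^I(A)=\mathcal Z^{-1}\bar\pi_n^I[1_Ae^F]\le e^{2\Lambda/q}\,\bar\pi_n^I(A)^{1-1/q},$$
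$$\bar\pi_n^I(A)\le(\bar\pi_n^I[1_Ae^F])^{q/(q+1)}(\bar\pi_n^Ie^{-qF})^{1/(q+1)}\le e^{2\Lambda/(q+1)}\,\pi_n^I(A)^{q/(q+1)} .$$
Both powers are at least $1-\delta$. For large $n$ we have $\pi_n(A)\le\pi_n^I(A)+e^{-Mn}$ and $\pi_n^I(A)\le2\pi_n(A)$, and likewise for $\bar\pi_n$. This proves (2.1) with $\Lambda_n=2\Lambda+\log2$.

For (2.2), choose $M$ with $Mn\ge(\mathcal I+1)s_n$. Take logarithms in (2.1), divide by $s_n$, and let $\delta\downarrow0$. ∎

## S-6 Proof of Theorem 3

Here $\bar\pi_n=\mu=\mu_{\tau_*}$. By (A6), $\mathcal D(g,f)\le CQf^2$.

For $f\in H$, let $\mu^f$ be the law of $g+f$ when $g\sim\mu$. The Cameron–Martin formula and Gaussian integration by parts give
$$\mathrm{KL}(\mu^f\|\mu)=\tau_*n\int\mathcal D(g,f)\,\mu(dg)+\tfrac12\|f\|_H^2\le C|f|_n^2 .$$
Let $\psi_g(x,y)$ be $g(x)-y$ if $p=2$, and $\operatorname{sign}(g(x)-y)$ if $p=1$. Convexity of the loss gives
$$G(g+f)-G(g)\ge\nu_n[\psi_gf]-n\mathcal D(g,f).$$
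Put $\psi=\int\psi_g\,\mu(dg)$ and $\zeta=\nu_n[\psi k_x]\in H$. The Gibbs variational inequality, applied to $\mu^f$, yields
$$L_n(1)\ge\sup_f\{\langle\zeta,f\rangle-C|f|_n^2\}=c\langle\zeta,\Gamma_n\zeta\rangle .\tag{S.6}$$

We next bound $\operatorname{Var}(\psi\mid X=x)$ from below. For $p=2$ it is at least $c$ by (A6). For $p=1$, suppose that $\mu\{|g(x)|\le B+1\}\ge1/2$. Then $\psi(x,y)-\psi(x,y')\ge1$ whenever $y<-B-1$ and $y'>B+1$, so the variance is at least $c$ by (A4). The remaining $x$ have $Q$-measure at most $2b_n/n$.

Obtain $\zeta'$ from $\zeta$ by resampling each $y_i$ given $x_i$, and put $N=\langle\zeta-\zeta',\Gamma_n(\zeta-\zeta')\rangle$. The vector $\zeta-\zeta'$ is a sum of independent centered terms. By Lemma S-2 and (A4), for large $n$,
$$EN\ge c(d_n-2b_n\|v_n\|_\infty)\ge c'd_n,\qquad EN^2\le3(EN)^2+CnQv_n^2\le C'(EN)^2 .$$
The Paley–Zygmund inequality shows that $N\ge cd_n$ with probability bounded away from zero. By the triangle inequality, the same is true of $\langle\zeta,\Gamma_n\zeta\rangle$, with smaller constants.

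By (S.6) and Proposition 1, there are $c_1,C_1>0$ such that
$$L_n(1)\ge2c_1d_n\quad\text{and}\quad L_n(2)\le C_1d_n$$
on an event whose probability is bounded away from zero. Work on this event, and let $A'=\{G-\bar G\ge c_1d_n\}$. The Cauchy–Schwarz inequality gives
$$e^{L_n(1)}\le e^{c_1d_n}+e^{L_n(2)/2}\mu(A')^{1/2}.$$
Since $d_n\ge d_1$, it follows that $\mu(A')\ge e^{-C_0d_n}$ for some constant $C_0>0$.

Intersect $A'$ with a half-space $\{Q(ge_1)\le a\}$ to obtain $A_n$ with $\mu(A_n)=e^{-C_0d_n}$. Off the event, let $A_n$ be a half-space of that measure. Jensen's inequality gives $\mu e^{-\tau_*(G-\bar G)}\ge1$. Hence, on the event,
$$\pi_n(A_n)\le e^{-\tau_*c_1d_n}\mu(A_n).\qquad∎$$

## S-7 Proofs of Theorem 4 and Corollary 1

Put $r_n=d_n+a_n$. Let $\omega(u)=u^2$ if $p=2$, and $\omega(u)=\min(u^2,|u|)$ if $p=1$. The derivative of $R$ at $\eta_*$ vanishes on the closure of $H$. So (A4) and (A6) give, on the support of $\Pi$,
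$$c\,nQ\omega(\eta-\eta_*)\le V(\eta)\le CnQ(\eta-\eta_*)^2.\tag{S.7}$$

**Lemma S-4.** *Fix $\tau_0>0$. For all $\tau\ge\tau_0$, we have $cd_n/\tau\le\mu_\tau V\le Cr_n$.*

*Proof.* Work on $H_m$, with $\mu^m$ and $U$ as in Section S-4.1 and $g\sim\mu^m$. By (A6), $\nabla U$ is Lipschitz and $\nabla^2U\preceq I+C\tau nK$ almost everywhere. The Cramér–Rao inequality gives
$$\operatorname{Cov}(g)\succeq(E\nabla^2U)^{-1}\succeq(I+C\tau nK)^{-1}.\tag{S.8}$$

For $f\in H_m$, integration by parts gives $E\langle\nabla U(g),g-f\rangle=m$. By convexity of $V$ and (S.8),
$$\tau E[V(g)-V(f)]\le m-E\langle g,g-f\rangle\le m-\operatorname{tr}\operatorname{Cov}(g)+\tfrac14\|f\|_H^2\le(1+C\tau)d_n+\tfrac14\|f\|_H^2 .$$
Let $m\to\infty$, use (S.7), and minimize over $f$. This proves the upper bound.

For the lower bound, note that $g(x)$ is log-concave. By (S.8), its variance is at least
$$s(x)^2=\frac c\tau\sum_{j\le m}\frac{e_j(x)^2}{1+n\lambda_j},$$
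and $s(x)\le C$. By (F7), $|g(x)-\eta_*(x)|\ge s(x)/4$ with probability at least $1/2$. Hence $E\omega(g(x)-\eta_*(x))\ge cs(x)^2$. Integrate against $nQ$, use (S.7), and let $m\to\infty$. ∎

**Proof of Theorem 4.** For the stated $B$, we have $(|\eta|-B)_+^p\le\omega(\eta-\eta_*)$. So (S.7) and Lemma S-4 give $D_n=O(r_n)$.

With $\sigma$ unknown, $nJ(\theta)=\tau V(\eta)+nj(\tau)$, where
$$j(\tau)=(\tau-\tau_*)R_*-p^{-1}\log(\tau/\tau_*).$$
On compact sets, $j(\tau)\asymp(\tau-\tau_*)^2$.

(i) Choose a compact interval $I$ that contains $\{j\le2\sup_n\epsilon_n\}$ and satisfies $\bar\pi_n(\tau\notin I)\le e^{-2n\epsilon_n}$ for large $n$. For fixed $\beta\in(0,1]$, Lemma S-4 gives $\Psi_n(\beta\tau)=\Psi_n(\tau_*)+O(r_n)$ on $I$. Therefore
$$\int_{\tau\in I}e^{-\beta nJ}d\pi=n^{-1/2}e^{\Psi_n(\tau_*)+O(r_n)}.$$
Markov's inequality now yields
$$\bar\pi_n(J>\epsilon_n)\le e^{-(1-\beta)n\epsilon_n+O(r_n)}+e^{-2n\epsilon_n}.$$
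For $\delta\in(0,1)$, the set $\{\epsilon_n<j(\tau)<(1+\delta)\epsilon_n\}$ has prior mass at least $c\sqrt{\epsilon_n}\ge cn^{-1/2}$. Integrating over it gives
$$\bar\pi_n(J>\epsilon_n)\ge e^{-(1+\delta)n\epsilon_n-O(r_n)}.$$
Let $\beta,\delta\downarrow0$, and apply (2.2) with $s_n=n\epsilon_n$.

(ii) Here $\epsilon_n\to0$. So for large $n$, almost everywhere on $N_{\epsilon_n}$, we have $\tau\in[\tau_*/2,2\tau_*]$ and $\tau V\le n\epsilon_n$. For any $s>1$, Markov's inequality and Lemma S-4 give
$$\mu_\tau(\tau V\le n\epsilon_n)\le e^{sn\epsilon_n+\Psi_n(s\tau)-\Psi_n(\tau)}\le e^{sn\epsilon_n-cd_n\log s}.$$
Hence $d_n^{-1}\log\bar\pi_n(N_{\epsilon_n})\to-\infty$. Since $D_n=O(d_n)$, the first inequality of (2.1) finishes the proof. ∎

**Proof of Corollary 1.** The measure $\mu_\tau$ is Gaussian. Its mean has Fourier coefficients $\hat\eta_0(k)\,n\tau\lambda_k/(1+n\tau\lambda_k)$. Its variance at every point is
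$$v_{n,\tau}=\sum_k\frac1{\lambda_k^{-1}+n\tau}\sim(n\tau)^{-\gamma}\int_{\mathbb R^d}\frac{dz}{1+|z|^{2s}}.$$
This and the following limits are uniform in $\tau\in[\tau_*/2,2\tau_*]$.

The mean converges uniformly to $\eta_0$ and is bounded by $B=1+\sum_k|\hat\eta_0(k)|$. Hence $b_n\le n\sup_\tau v_{n,\tau}=O(d_n)$. Since $s>d$, we have $d_n\asymp n^{d/(2s)}=o(n^\gamma)$.

The centered process is $\sum_jZ_je_j(1+n\tau\lambda_j)^{-1/2}$. Its expected supremum norm tends to zero: the first $m$ terms vanish in the limit, and the rest contribute at most $E\|W-W_m\|_\infty$. The tail bound in (F1) gives an upper bound, and evaluation at one point gives a lower bound. Together they show that
$$\log\mu_\tau\{\|\eta-\eta_0\|_\infty>t\}\sim-t^2/(2v_{n,\tau}).$$
For each $\epsilon>0$, $\bar\pi_n(|\tau-\tau_*|>\epsilon)\le e^{-cn}$ for large $n$. So the stated limit holds for $\bar\pi_n$, and (2.2) with $s_n=n^\gamma$ transfers it to $\pi_n$. ∎
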